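# A Square-Root Law for Sparse Variational Dropout in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational dropout trains a Gaussian distribution over the weights of a neural network and penalizes their signal-to-noise ratios. Its prior is improper, so Bayesian guarantees do not apply, and whether the penalty prevents overfitting has remained open. We answer this question for ReLU networks of polylogarithmic depth. Up to logarithmic factors, a network with penalty $R$ has generalization gap at most $(1+R)/\sqrt n$ on $n$ observations, and the smallest penalty that memorizes $n$ random labels is $\sqrt n$. In regression with an overparameterized network of width $W$, the critical coefficient of the penalty is $\min\{W,\sqrt n\}$. Below it every minimizer overfits, and above it we determine the exponent of the risk over Besov balls. When $W\ge\sqrt n$, the best squared empirical risk over all coefficients is $n^{-2s/(4s+d)}$, against the minimax rate $n^{-2s/(2s+d)}$.

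## 1 Introduction

Neural networks often have more weights than observations, and dropout regularizes them by injecting noise during training (Srivastava et al., 2014). Variational dropout learns the amount of noise. It treats Gaussian weight noise as a variational approximation to the posterior under a log-uniform prior (Kingma et al., 2015).

Molchanov et al. (2017) gave each weight its own unrestricted dropout rate. Their method, sparse variational dropout, removes most weights of a large network with little loss of accuracy. They also observed that it returns a constant prediction on randomly labeled data, and suggested that it may penalize memorization.

However, Hron et al. (2017, 2018) proved that the log-uniform prior generally gives an improper posterior. They concluded that the objective is a penalized likelihood, warned that it may overfit, and left its further study open. This leaves three questions. How much can a network memorize for a given penalty? How large must the coefficient of the penalty be to prevent overfitting? Does some coefficient make an overparameterized network as accurate as one of the right size?

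### 1.1 Related works

The theory for proper priors is well developed. Polson and Ročková (2018) obtained nearly minimax posterior contraction for spike-and-slab networks. Lee and Lee (2022) treated Besov spaces and continuous shrinkage priors by discarding weights too small to affect the network. Chérief-Abdellatif (2020) gave variational counterparts for sparse networks. Castillo and Egels (2025) showed that a tempered mean-field approximation with a heavy-tailed prior adapts to smoothness at the fixed width $\sqrt n$.

These arguments do not extend to variational dropout, because a weight with zero penalty need not be small. Neklyudov et al. (2019), the closest earlier work, showed experimentally that layers with zero means can learn through their variances at no penalty. They did not bound the capacity of such networks. Kharitonov et al. (2018) derived a similar objective from automatic relevance determination.

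For a related penalty with log-normal noise, Achille and Soatto (2018) predicted that memorization of random labels stops at coefficient one. Vardi et al. (2022) memorized $n$ labels with about $\sqrt n$ parameters, but at depth about $\sqrt n$ and with about $\sqrt n$ bits of precision. The variational dropout penalty charges for that precision.

### 1.2 Main contribution

We show that the penalty behaves as the square root of a description length. In one direction, a $k\times k$ table of bits can be stored in variances and read at a cost of about $k$. In the other, every network with penalty about $k$ can be simulated from a description of length about $k^2$, with only logarithmic dependence on the width. The second direction is the main difficulty, since the penalty may be spread over very many weights with tiny signal-to-noise ratios.

These facts answer the three questions up to logarithmic factors. To our knowledge, they give the first generalization bound and the first convergence rates for this objective.

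Section 2 defines the model, and Section 3 states the results. Section 4 evaluates the rates in an example, and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Constants $c,C>0$ may change between lines. The relation $a_n\preceq b_n$ means that $a_n\le(\log n)^Cb_n$ for large $n$, and $a_n\approx b_n$ means that both directions hold. The empirical norm is $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$.

### 2.2 Model

Unless stated otherwise, the $X_i$ are i.i.d. on $[0,1]^d$ with density at most $c_X$, and
$$y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$
The errors are i.i.d. $N(0,1)$ and independent of the design. We assume $|f_0|\le F$ for a known $F\ge1$, and clip denotes projection onto $[-F,F]$.

### 2.3 Function spaces

Let $0<p,q\le\infty$ and $s>d(1/p-1/2)_+$. Let $w(f,t)$ be the $L^p$ modulus of smoothness of order $\lfloor s\rfloor+1$. The Besov norm is
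$$\|f\|_{B^s_{p,q}}=\|f\|_{L^p}+\Big(\int_0^\infty\{t^{-s}w(f,t)\}^q\,\frac{dt}t\Big)^{1/q},$$
with a supremum if $q=\infty$. Put $\mathscr F=\{f:\|f\|_{B^s_{p,q}}\le1,\ |f|\le F\}$. The minimax squared error over this class has order $n^{-2s/(2s+d)}$ (Donoho and Johnstone, 1998; see also Suzuki, 2019).

### 2.4 Variational dropout network

The network has $L$ hidden layers of width $W\ge d$. Layer zero contains the $d$ inputs and a constant unit equal to one. Every other unit $j$ computes
$$z_j=\sum_{i\to j}\theta_{ji}h_i,\qquad h_j=(z_j)_+,$$
where $i$ ranges over the preceding layer and the constant unit. The prediction is $f_\theta=\mathrm{clip}(z_{\rm out})$.

Let $\mathcal Q$ consist of the laws $Q=\bigotimes N(\mu_{ji},\sigma_{ji}^2)$ with $|\mu_{ji}|\le B$ and $0<\sigma_{ji}\le B$, where $B\ge1$. The objective is
$$J_\beta(Q)=\frac12\sum_{i=1}^nE_Q\{y_i-f_\theta(X_i)\}^2+\beta R(Q),\qquad R(Q)=\sum_{i\to j}\kappa(\mu_{ji}^2/\sigma_{ji}^2).$$
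The original method has $\beta=1$. We require only that
$$\kappa(0)=0,\qquad (u\wedge1)/3\le\kappa(u)\le1+\log(1+u). \tag{2}$$
A *minimizer* is any $\hat Q_\beta$ with $J_\beta(\hat Q_\beta)\le\inf_{\mathcal Q}J_\beta+1$. The risk is $\rho(Q)=E_Q\|f_\theta-f_0\|_n^2$.

## 3 Main results

Put $\Lambda=L\log(nLWB)$, with $n\ge3$. Theorem 1 holds for all $L,W,B$. The other theorems assume that
$$L/\log n\to\infty,\qquad B\ge n^2,\qquad \Lambda\preceq1. \tag{3}$$
This allows every polynomial width. Write $\ell_n=(\log n)^{C_1}$, where $C_1$ is a sufficiently large constant depending on the fixed parameters and on the exponent implicit in (3).

### Generalization and memorization

**Theorem 1.** *Let $(X_i,y_i)$ be i.i.d. from any distribution on $[0,1]^d\times\mathbb R$. Let $\mathcal L(u,y)\in[0,1]$ be 1-Lipschitz in $u$. With probability at least $1-1/n$, every $Q\in\mathcal Q$ satisfies*
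$$\Big|E_{X,y}E_Q\mathcal L(f_\theta(X),y)-\frac1n\sum_iE_Q\mathcal L(f_\theta(X_i),y_i)\Big|\le C\Lambda^{30}\,\frac{1+R(Q)}{\sqrt n},$$
*where $C$ depends only on $d$ and $F$.*

*Proof.* See Appendix C.4.

If $R$ were a divergence from a fixed proper prior, the PAC-Bayes theorem would give a gap of about $\sqrt{R/n}$ (McAllester, 1999). The next theorem shows that such a bound is false here.

**Theorem 2.** *Assume (3). The following hold with probability tending to one.*

*(a) If $W\ge\ell_n\sqrt n$, then for every $y\in[-F,F]^n$ there is $Q\in\mathcal Q$ with $R(Q)\preceq\sqrt n$ and $\max_iE_Q|f_\theta(X_i)-y_i|\le Cn^{-2}$.*

*(b) Let the $y_i$ be independent uniform signs, independent of the design, and fix $\epsilon>0$. Every $Q$ with $n^{-1}\sum_iE_Q\{y_i-f_\theta(X_i)\}^2\le1-\epsilon$ has $R(Q)\succeq\sqrt n$.*

*Proof.* See Appendix C.4.

### The critical coefficient

Define
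$$\beta_*=W\wedge\sqrt n,\qquad W_*=n^{d/(4s+2d)},\qquad r_n(\beta)=(\beta/n)^{4s/(4s+d)}.$$
A network of width $W_*$ has about as many weights as a minimax estimator needs, and $r_n(W_*)=W_*^2/n$ is the minimax rate.

**Theorem 3.** *Assume (1), (3) and $\beta_*\ge\ell_nW_*$. With probability tending to one uniformly over $f_0\in\mathscr F$, every minimizer with $0\le\beta\le\beta_*/\ell_n$ satisfies*
$$\rho(\hat Q_\beta)\approx\beta_*^2/n.$$
*If also $W\ge\ell_n\sqrt n$, then $\|E_{\hat Q_\beta}f_\theta-f_0\|_n\ge c$.*

*Proof.* See Appendix C.5.

Thus the original objective has the risk that one expects from using all the weights without a penalty. For wide networks it is inconsistent in the empirical norm, even when $f_0=0$.

### Convergence rates

**Theorem 4.** *Assume (1), (3) and $\beta_*\ge\ell_nW_*$.*

*(a) With probability tending to one uniformly over $f_0\in\mathscr F$, every minimizer with $\ell_n\beta_*\le\beta\le n$ satisfies*
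$$\rho(\hat Q_\beta)\le\inf_{Q\in\mathcal Q}\Big\{3\rho(Q)+\frac{8\beta(1+R(Q))}n\Big\}\preceq r_n(\beta).$$

*(b) For every sequence $\beta_0\in[W_*,n]$ there is a sequence $f_0\in\mathscr F$ such that, with probability tending to one, every minimizer with $\beta\ge\beta_0$ satisfies $\rho(\hat Q_\beta)\succeq r_n(\beta_0)$.*

*(c) There is a sequence $f_0\in\mathscr F$ such that, with probability tending to one, all minimizers for all $\beta\ge0$ satisfy*
$$\rho(\hat Q_\beta)\succeq r_n(\beta_*)=n^{-2s/(2s+d)}(\beta_*/W_*)^{4s/(4s+d)}.$$

*Proof.* See Appendix C.6.

Part (c) covers every data-dependent choice of $\beta$, and part (a) attains its bound at $\beta=\ell_n\beta_*$. Any polynomial excess of width over $W_*$ therefore causes a polynomial loss in risk.

**Example 1 (Log-uniform prior).** The exact penalty is $\kappa(u)=E\log|\sqrt u+Z|-E\log|Z|$ with $Z\sim N(0,1)$. Hron et al. (2017, Remark 1) show that it equals $\frac12E\{\psi(\frac12+N)-\psi(\frac12)\}$, where $N$ is Poisson with mean $u/2$ and $\psi$ is the digamma function. Hence $\kappa(u)\ge1-e^{-u/2}$. Jensen's inequality gives the upper bound in (2).

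**Example 2 (Automatic relevance determination).** Optimizing the variance of a centered Gaussian prior for each weight gives $\kappa(u)=\frac12\log(1+u)$, which satisfies (2). The approximation used by Molchanov et al. (2017) adds a term in $[0,0.64]$ that vanishes at zero, so it also satisfies (2).

## 4 Numerical examples

Take $d=s=1$. Table 1 evaluates the exponents in Theorems 3 and 4. Widths and risks are given up to logarithmic factors.

**Table 1.** Worst-case risk over $\mathscr F$. The minimax rate is $n^{-2/3}$.

| Width | Critical coefficient | Risk at $\beta=1$ | Risk at the best $\beta$ |
|---|---|---|---|
| $n^{1/6}$ | $n^{1/6}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| $n^{1/4}$ | $n^{1/4}$ | $n^{-1/2}$ | $n^{-3/5}$ |
| $n^{1/3}$ | $n^{1/3}$ | $n^{-1/3}$ | $n^{-8/15}$ |
| $n^{1/2}$ or more | $n^{1/2}$ | $1$ | $n^{-2/5}$ |

## 5 Conclusions

The variational dropout penalty controls the capacity of a ReLU network, but the capacity is quadratic in the penalty. A coefficient large enough to prevent memorization therefore overcharges simple functions. No choice of the coefficient removes the cost of overparameterization.

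The results have limits. Theorems 3 and 4 concern global minimizers and the empirical norm. They do not say which solution gradient methods find, or how an overfitted solution predicts away from the design. All results concern the fitted distribution $Q$, and do not cover the deterministic network obtained by thresholding its means. The logarithmic exponents are large and have not been optimized. Finally, the compression argument uses the homogeneity of the ReLU.

## Appendix A. Capacity of the network

Put $b=\lceil C_0\Lambda\rceil$ for a large constant $C_0$. A quantity is *negligible* if it is at most $C(nLWb)^Ce^{-cb}$, with $c,C$ independent of $C_0$. We choose $C_0$ so that every negligible quantity below is less than $n^{-2}$, and so that $L+1\le b$ and $(W+1)^L\le e^{b-1}$. Define
$$m(Q)=1+\sum_{i\to j}\big(1\wedge\mu_{ji}^2/\sigma_{ji}^2\big)\le1+3R(Q).$$

**Lemma 1** (Suzuki, 2019, proof of Lemma 3; Lee and Lee, 2022, proof of Lemma 4). *If $\|\theta\|_\infty,\|\theta'\|_\infty\le B'$ with $B'\ge1$, then*
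$$\|f_\theta-f_{\theta'}\|_\infty\le(L+1)(B')^L(W+1)^{L+1}\|\theta-\theta'\|_\infty.$$

Write $\theta=\mu+\sigma Z$. The event $\|Z\|_\infty>\sqrt b$ has negligible probability. Hence changing all means, standard deviations or realized weights by at most $e^{-b}$ changes $f_\theta(x)$ by at most $Cn^{-2}$ in expected absolute value. This also holds when some standard deviations are zero.

**Lemma 2.** *Fix $x_1,\dots,x_n\in[0,1]^d$. There is a probability measure $\Pi$ on $[-F,F]^n$ with the following property. For every $Q\in\mathcal Q$ there are a random vector $\tilde f\in[-F,F]^n$, a random variable $K\ge0$ and an event $\mathcal E$ such that:*

*(i) $P(\mathcal E^c)\le n^{-2}$, and each $\tilde f_i$ can be coupled with $f_\theta(x_i)$, $\theta\sim Q$, so that $E|\tilde f_i-f_\theta(x_i)|\le Cn^{-2}$;*

*(ii) $E[1_{\mathcal E}e^{-K}H(\tilde f)]\le\int H\,d\Pi$ for every measurable $H\ge0$;*

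*(iii) $EK\le C\Lambda^{60}(m(Q)\wedge W)^2$.*

*Proof.* See Appendix C.1.

The lemma matches only the marginal law at each input. This suffices because the objective and the risk depend only on these marginals.

**Lemma 3.** *Fix $x_1,\dots,x_n$ and 1-Lipschitz functions $g_i:[-F,F]\to[-2F,2F]$. Suppose that $Ee^{\langle\xi,u\rangle}\le e^{\varsigma^2|u|^2/2}$ for all $u\in\mathbb R^n$. With probability at least $1-2/n$, every $Q\in\mathcal Q$ satisfies*
$$\Big|\sum_i\xi_iE_Qg_i(f_\theta(x_i))\Big|\le C\varsigma\Lambda^{30}(m(Q)\wedge W)\Big(1+\sum_iE_Qg_i(f_\theta(x_i))^2\Big)^{1/2}.$$

*Proof.* See Appendix C.2.

## Appendix B. Approximation by the network

Fix a large constant $C_2$. For $1\le N\le n$, let $\mathcal P_N$ consist of the functions $\mathrm{clip}(\sum_IP_I1_I)$ of the following form. The sum has at most $C_2N$ half-open dyadic cubes $I$, possibly nested, of levels at most $C_2\log n$. Each $P_I$ is a polynomial of degree at most $C_2$ with coefficients bounded by $n^{C_2}$.

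**Lemma 4** (Dũng, 2011; Suzuki, 2019, Lemma 2). *Every $f_0\in\mathscr F$ is within $CN^{-s/d}$ in $L^2$ of a combination of at most $N$ dyadic tensor-product B-splines of fixed order. Their levels are $O(\log N)$, and their coefficients are $O(N^C)$.*

Each such B-spline has a bounded number of polynomial pieces. The clipped approximant, denoted by $f_N$, therefore belongs to $\mathcal P_N$.

**Lemma 5.** *Assume (3). There are a constant $C_3$ and a set $\Omega_n\subset[0,1]^d$, whose complement has volume $O(n^{-2}\log n)$, with the following property. If $g\in\mathcal P_N$ and $W\ge\sqrt N(\log n)^{C_3}$, then some $Q\in\mathcal Q$ satisfies*
$$R(Q)\le\sqrt N(\log n)^{C_3},\qquad\sup_{x\in\Omega_n}E_Q|f_\theta(x)-g(x)|\le Cn^{-2}.$$

*Proof.* See Appendix C.3.

## Appendix C. Proofs

### C.1 Proof of Lemma 2

For the bound in terms of $W$, round $\theta$ to $e^{-b}\mathbb Z$ and take $\mathcal E=\{\|Z\|_\infty\le\sqrt b\}$. Let $\Pi$ be induced by the uniform law on the grid points of size at most $B(2+\sqrt b)$. Then $K=CLW^2b$ works. Averaging two choices of $\Pi$ adds only $\log2$ to $K$. It remains to prove the bound in terms of $m=m(Q)$.

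The construction uses exponential sketches of sums (Cohen, 1997), unbiased simulation in the spirit of Bernoulli factories (Keane and O'Brien, 1994), and a counting argument of the type of Clarkson and Shor (1989). Set
$$A=4b^8,\qquad\eta=\frac1{16Ab},\qquad r=\frac1{100b},\qquad\tau=\frac{\eta r}{2b}.$$

**Step 1: heavy and light units.** Raise each $\sigma_{ji}$ to at least $e^{-b}$, which does not increase $m$. Call a weight *strong* if now $|\mu_{ji}|>\sigma_{ji}$, and round the strong means toward zero on the grid $e^{-b}\mathbb Z$. By Lemma 1 it suffices to simulate this modified law.

Let $u_j$ be the sum of $\mu_{ji}^2/\sigma_{ji}^2$ over the weights into $j$ that are not strong. A unit is *heavy* if it lies in layer zero, is the output, is an endpoint of a strong weight, or has $u_j>\tau^2$. The other units are *light*.

Give each unit $j$ outside layer zero $k_j=\max\{1,\lceil u_j/\tau^2\rceil\}$ *nodes*. Each node $\nu$ of $j$ has coefficients
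$$\mu_{\nu i}=\mu_{ji}1\{\text{not strong}\}/k_j,\qquad\sigma_{\nu i}^2=\sigma_{ji}^2/k_j.$$
A light unit is identified with its only node. There are at most $Cm/\tau^2$ heavy units and nodes of heavy units. Moreover,
$$\sum_i\mu_{\nu i}^2/\sigma_{\nu i}^2\le\tau^2,\qquad\sum_\nu\sum_i\mu_{\nu i}^2/\sigma_{\nu i}^2\le m. \tag{4}$$

At a fixed input, the local reparameterization of Kingma et al. (2015) gives the law of the network as
$$z_j=\sum_{\text{strong}}\mu_{ji}h_i+\sum_{\nu\text{ of }j}\zeta_\nu. \tag{5}$$
Given the earlier layers, the $\zeta_\nu$ are independent $N(\Delta_\nu,v_\nu^2)$, where $\Delta_\nu=\sum_i\mu_{\nu i}h_i$ and $v_\nu^2=\sum_i\sigma_{\nu i}^2h_i^2>0$. By (4), $\sum_i|\mu_{\nu i}|h_i\le\tau v_\nu$.

**Step 2: collapsing most light units.** *Select* each light unit independently with probability $\eta$. Heavy units, selected units and their nodes are *active*. An inactive unit $j$ outputs $h_j=(Z_j)_+v_j$, where the $Z_j$ are independent $N(0,1)$. All randomness in the simulation is shared by all inputs $x$.

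For light $j$, put $\omega_j=(Z_j)_+^2$ if $j$ is inactive and $\omega_j=0$ otherwise. Consider a directed path whose interior units are light. Its weight is the product of the variances on its edges and the $\omega_j$ at its interior units. Let $c_{\nu k}$ be the total weight of such paths from unit $k$ to node $\nu$.

For active $k$, set $d_{ik}=1\{i=k\}$ if $i$ is active, and $d_{ik}=\omega_ic_{ik}$ otherwise. Induction over layers gives
$$h_i^2=\sum_{k\text{ active}}d_{ik}h_k^2,\qquad c_{\nu k}=\sum_i\sigma_{\nu i}^2d_{ik},\qquad v_\nu^2=\sum_{k\text{ active}}c_{\nu k}h_k^2. \tag{6}$$

**Step 3: the active nodes.** A *probe* $a$ has coefficients $\gamma_{ak}\ge0$ indexed by active units. Its weights and its value are
$$w_{ak}=\gamma_{ak}/E_{ak},\qquad Y_a=\max_kw_{ak}h_k^2,$$
where the $E_{ak}$ are independent standard exponentials. Each node $\nu$ has two kinds of probes.

- There are groups $t=0,\dots,b$ of $b^4$ *variance probes* each, with $\gamma_{ak}=c_{\nu k}$.
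- For every group $t=1,\dots,b$, predecessor $i$ with $\mu_{\nu i}\ne0$ and integer $l\ge1$, there is a *mean probe*. It has an independent time $T_a$, uniform on $(l-1,l)$, and $\gamma_{ak}=\mu_{\nu i}^2d_{ik}/(\tau T_a)^2$. Its sign is that of $\mu_{\nu i}$.

An active node outputs zero if one of its variance probes vanishes. Otherwise, let $M_t$ be the average of $1/Y_a$ over the variance probes of group $t$, and put $\hat v^2=1/M_0$. A mean probe *fires* if $Y_a>\hat v^2$. For $t=1,\dots,b$, define
$$\hat\lambda_t=M_t/M_0-1,\qquad\hat\alpha_t=\frac\tau{\sqrt\pi}\sum_{a\text{ fires in group }t}\mathrm{sign}(a).$$
Truncate these to $|\hat\lambda_t|\le r/2$ and $|\hat\alpha_t|\le\eta r/2$.

Let $\phi$ be the standard normal density. The density of $N(\alpha,(1+\lambda)^{-1})$ is $D\phi$, where
$$D(\alpha,\lambda;z)=(1+\lambda)^{1/2}\exp\{-\lambda z^2/2+(1+\lambda)(\alpha z-\alpha^2/2)\}.$$
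Put $\eta_\nu=\eta$ for light units and $\eta_\nu=1$ for nodes of heavy units. Define
$$G(\alpha,\lambda;z)=D(0,\lambda;z)+\frac{D(\alpha,\lambda;z)-D(0,\lambda;z)}{\eta_\nu}=\sum_{k,l\ge0}G_{kl}(z)\alpha^k\lambda^l.$$
For $|z|\le\sqrt b$ and complex $|\alpha|\le\eta r$, $|\lambda|\le r$, the formula for $D$ gives $|G-1|\le1/10$. Thus $G_{00}=1$, and Cauchy's estimate bounds the other coefficients by $(\eta r)^{-k}r^{-l}/10$. Consequently,
$$\hat G(z)=\sum_{k,l=0}^bG_{kl}(z)\prod_{t=1}^k\hat\alpha_t\prod_{t=1}^l\hat\lambda_t\in[0.7,1.3].$$

Let $U_\nu$ be an independent uniform variable. The node outputs $\zeta_\nu$ equal to $\hat v$ times the $U_\nu$-quantile of the density proportional to $\hat G\phi$ on $[-\sqrt b,\sqrt b]$. There is one exception: it outputs zero if $\hat v^2>2b\min_aY_a$, where the minimum is over its variance probes. In all cases,
$$\zeta_\nu^2\le2b^2\min_aY_a. \tag{7}$$
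Active units then use (5). Let $\tilde f_i$ be the clipped output of this simulation at $x_i$.

**Step 4: the marginal laws.** Fix $x$ and an active node, and condition on all randomness of the earlier layers. A minimum of independent exponentials is exponential. Hence, given the times, $Y_a=\sum_k\gamma_{ak}h_k^2/E_a$ for independent standard exponentials $E_a$.

By (6), $v_\nu^2M_t$ is an average of $b^4$ exponentials. It is within $r/8$ of one except with negligible probability. The exception in Step 3 also has negligible probability. Condition on group zero, with $|v_\nu^2M_0-1|\le r/8$, and set
$$\alpha=\Delta_\nu/\hat v,\qquad\lambda=\hat v^2/v_\nu^2-1.$$
Then $|\alpha|\le\eta r/2$ and $|\lambda|\le r/2$, and the $2b$ estimates are conditionally independent.

Before truncation, $\hat\lambda_t$ has mean $\lambda$. Apply the identity
$$\int_0^\infty(1-e^{-y^2/T^2})\,dT=\sqrt\pi\,y \tag{8}$$
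with $y=|\mu_{\nu i}|h_i/(\tau\hat v)$. It shows that $\hat\alpha_t$ has mean $\alpha$ before truncation, and that the expected number of firing probes in a group is at most $\sqrt\pi v_\nu/\hat v\le2$. More than $b$ probes fire with probability at most $2^b/b!$. Truncation therefore has negligible probability. The second moments are bounded, so it changes the means negligibly.

By independence and the coefficient bounds, $E\hat G(z)-G(\alpha,\lambda;z)$ is negligible uniformly in $|z|\le\sqrt b$.

It remains to control the normalizing constant. On the complex polydisc we have $\int_{\mathbb R}G\phi=1$ and $\int_{|z|>\sqrt b}|G|\phi\le C\eta^{-1}e^{-b/4}$. Apply Cauchy's estimate to $\int_{|z|\le\sqrt b}G\phi-1$. It follows that $\int_{|z|\le\sqrt b}\hat G\phi-1$ is negligible for all values of the truncated estimates.

The law of $\zeta_\nu$ is thus within negligible total variation of the signed measure
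$$\eta_\nu^{-1}\{N(\Delta_\nu,v_\nu^2)-(1-\eta_\nu)N(0,v_\nu^2)\}.$$
After averaging over selection, every node has conditional law negligibly far from $N(\Delta_\nu,v_\nu^2)$. Coupling the nodes in order proves the coupling assertion in (i).

**Step 5: deleting weights.** Call a mean probe *exceptional* if $T_a<T^0_a:=\mu_{\nu i}^2/(\tau^2\sigma_{\nu i}^2)$. By (4), $T_a^0\le1$, and the expected number of exceptional probes over all nodes is at most $bm/\tau^2$.

A *receiver* is an active node or an exceptional probe. A node owns its probes that are not exceptional. An exceptional probe $a$ owns only itself, and in Steps 5–7 it counts as its own variance probe, with $c_{ak}=\gamma_{ak}$. This coefficient is again a path sum as in Step 2, with a final edge $i\to a$ of weight $\mu_{\nu i}^2/(\tau T_a)^2$. A probe lies in the layer of its node. The *terminals* are the nodes of heavy units and the exceptional probes.

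For a receiver $\nu$, let $\bar w_{\nu k}$ be the maximum of $w_{ak}$ over the probes it owns. A *chain* $\Gamma$ starts at a heavy unit, passes through a set $S$ of selected units in increasing layers, and ends at a terminal. Taking products over consecutive pairs, define
$$c(\Gamma)=\prod c_{\nu k},\qquad w(\Gamma)=\prod(2b^2\bar w_{\nu k}).$$
A *subchain* has the same endpoints and uses a subset of $S$. Call $\Gamma$ *essential* if $c(\Gamma)>0$ and $w(\Gamma)\ge c(\Gamma')$ for all its subchains $\Gamma'$. A pair $(\nu,k)$ is *kept* if it is consecutive in some essential chain.

Let $\mathcal E_1$ be the event that $E_{ak}\le b$ for all variance probes $a$ and all $k$. Its complement has negligible probability. On $\mathcal E_1$, every variance probe of $\nu$ has $w_{ak}\ge c_{\nu k}/b$, so $\hat v^2\ge c_{\nu k}h_k^2/b$. A weight $w_{ak}<c_{\nu k}/b$ of a probe owned by $\nu$ can therefore never cause firing, and we set all such weights to zero. The *reduced network* also sets to zero the weights of all pairs that are not kept.

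*Claim. On $\mathcal E_1$, the full and reduced networks have the same output at every $x$.*

Use primes for the reduced network, and put
$$\Psi_k=\max\{h_k^2,h_k'^2\},\qquad\Phi_\nu=\min_a\max\{Y_a,Y_a'\},$$
where $a$ ranges over the variance probes of $\nu$. By (7) and the definition of $\mathcal E_1$,
$$\Psi_j\le2b^2\Phi_j\ \text{ for selected }j,\qquad c_{\nu k}\Psi_k\le b\Phi_\nu\ \text{ for kept }(\nu,k). \tag{9}$$
Call $(\nu,k)$ *tight* if $\bar w_{\nu k}\Psi_k\ge\Phi_\nu$. Every receiver has a tight pair. Every active node has $\Phi_\nu>0$, because its bias has positive variance.

Call a receiver *corrupted* if one of its variance probes differs between the two networks, or if these all agree and a mean probe that it owns fires in only one network. In either case, the larger value of that probe is positive and at least $\Phi_\nu$. Let $k$ attain that value. Then $(\nu,k)$ is tight, and either it is not kept or $h_k\ne h'_k$.

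Suppose that some terminal $\nu$ is corrupted, and choose one in the lowest layer. Then $\Phi_\nu>0$. Strong weights join only heavy units, so all heavy units in lower layers agree. A selected unit in a lower layer can disagree only if it is corrupted, since its exceptional probes agree.

We can therefore follow tight pairs backward from $\nu$ until we meet a pair that is not kept. We then follow arbitrary tight pairs until we reach a heavy unit $k$. This gives a chain $\Gamma$ of tight pairs that is not essential. Tightness implies $c(\Gamma)>0$, $\Psi_k>0$ and $\Psi_j>0$ for $j\in S$. It also gives
$$\Phi_\nu\le\Psi_k\prod_\Gamma\bar w\ \prod_{j\in S}\frac{\Psi_j}{\Phi_j}.$$

Let $\Gamma^*$, with selected set $S^*$, maximize $c$ over the subchains of $\Gamma$. On $\mathcal E_1$ we have $w(\Gamma^*)\ge c(\Gamma^*)$, so $\Gamma^*$ is essential and its pairs are kept. By (9),
$$\Phi_\nu\ge\Psi_k\,b^{-|S^*|-1}c(\Gamma^*)\prod_{j\in S^*}\frac{\Psi_j}{\Phi_j}.$$
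Compare the two displays and use $\Psi_j/\Phi_j\le2b^2$ on $S\setminus S^*$. We obtain $c(\Gamma^*)\le w(\Gamma)$, so $\Gamma$ is essential. This contradiction shows that no terminal is corrupted, which proves the claim.

**Step 6: counting essential chains.** Condition throughout on which probes are exceptional and on their times. These are independent of the selection and of the $Z_j$.

For a fixed node, group and predecessor, the conditional mean of $\sum_aT_a^{-2}$ over the remaining mean probes is at most $1/T_a^0+1\le2/T_a^0$. Condition for now also on the selection and the $Z_j$. By (6), the probes owned by a receiver satisfy
$$E\sum_a\gamma_{ak}\le\{(b+1)b^4+2b\}c_{\nu k}\le2b^5c_{\nu k}.$$
Given all times, $\bar w_{\nu k}$ equals $\sum_a\gamma_{ak}$ divided by a standard exponential. For $\vartheta=1-1/b$, the moment of order $-\vartheta$ of that exponential is at most $b$. Jensen's inequality gives
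$$E(2b^2\bar w_{\nu k})^\vartheta\le Ac_{\nu k}^\vartheta. \tag{10}$$

Fix a heavy unit $k$ and a terminal $\nu$. For a set $S$ of light units in increasing intermediate layers, let $\Gamma_S$ be the corresponding sequence, and define
$$P_S=c(\Gamma_S)\Big/\sum_{S'\subset S}c(\Gamma_{S'}).$$
Here all coefficients are computed with $\omega_j=0$ on $S$, and $0/0=0$. Thus $P_S$ depends only on the $\omega_j$ outside $S$.

Different receivers have conditionally independent probes. If $S$ is selected, Markov's inequality and (10) bound the conditional probability that $\Gamma_S$ is essential by
$$A(2A)^{|S|}P_S^\vartheta\le A(2A)^{|S|}(eP_S+e^{1-b}). \tag{11}$$

Now let $\mathbb G_\omega$ choose a path from $k$ to $\nu$ with light interior, with probability proportional to its weight. If all weights vanish, let it be the zero measure. Classifying paths by the units of $S$ that they visit gives
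$$\mathbb G_\omega(\text{path}\supset S)=\frac{c(\Gamma_S)\prod_{j\in S}\omega_j}{\sum_{S'\subset S}c(\Gamma_{S'})\prod_{j\in S'}\omega_j}.$$
This is at least $P_S$ whenever $\omega_j\ge1$ on $S$. The $\omega_j$ are independent and $P(\omega_j\ge1)\ge1/8$. Hence $EP_S\le8^{|S|}E\,\mathbb G_\omega(\text{path}\supset S)$.

The set $S$ is selected with probability $\eta^{|S|}$, independently of $P_S$. A path has at most $L$ interior units. Summing (11) over $S$ therefore bounds the expected number of essential chains from $k$ to $\nu$ by
$$eA(1+16A\eta)^L+A(W+1)^Le^{1-b}\le9A.$$
Each chain has at most $b$ pairs. The expected number of kept pairs is consequently at most
$$9Ab\cdot\frac{Cm}{\tau^2}\cdot\frac{Cbm}{\tau^2}\le Cb^{54}m^2. \tag{12}$$

**Step 7: the measure $\Pi$.** Let $\mathcal E$ be the intersection of $\mathcal E_1$ with the following two events.

1. For each pair with $c_{\nu k}>0$, at most $b^2$ mean probes owned by $\nu$ have $w_{ak}\ge c_{\nu k}/b$, and all of them have index $l\le e^b$.
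2. Every nonzero weight of the reduced network has $|\log w_{ak}|\le b^3$.

Both fail with negligible probability. For the first, condition on the selection and the $Z_j$. The count is a sum of independent indicators, with mean at most $b\sqrt{\pi b}$ by (4), (6) and (8). The mean contribution of $l>e^b$ is at most $b^2/(e^b-1)$.

For the second, outside an event of negligible probability we have $e^{-b}\le|Z_j|\le\sqrt b$ and $T_a\ge e^{-b}$ for all $j,a$. By (10), we may also assume $\bar w_{\nu k}\le e^bc_{\nu k}$ for all pairs. The final edge into an exceptional probe has weight at least $\sigma_{\nu i}^2$. Every nonzero factor of a path weight therefore lies in $[e^{-Cb},e^{Cb}]$, and $|\log c_{\nu k}|\le Cb^2$ whenever $c_{\nu k}>0$. This completes (i).

On $\mathcal E$, the reduced network is determined by the variables $U_\nu$, the logarithms of its nonzero weights, and a list with three kinds of entries:

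- a heavy unit together with its number of nodes;
- a strong weight together with its rounded mean;
- the label $(a,k)$ of a nonzero weight, including the node, type, group, predecessor, index and sign of $a$.

Inactive units are never read, so they need no description. The entries belong to a fixed alphabet $\mathcal A$ with $\log|\mathcal A|\le Cb$. Each kept pair contributes at most $2b^5$ entries. By (12), the length $N$ of the list satisfies $E[N1_{\mathcal E}]\le Cb^{59}m^2$.

Define $\Pi$ as follows. Draw $N\ge1$ with probability $2^{-N}$, and then $N$ uniform entries of $\mathcal A$. Draw the required log-weights uniformly on $[-b^3,b^3]$, and draw independent uniform $U_\nu$. Evaluate the resulting network at $x_1,\dots,x_n$, returning zero if the list is invalid. This law does not depend on $Q$.

In the simulation, the list, the weights and $\mathcal E$ are independent of the $U_\nu$. Given the selection, the $Z_j$ and the times, the variables $\log w_{ak}$ with $\gamma_{ak}>0$ are independent and have densities at most one. For each fixed list, the law of its log-weights, restricted to the event that $\mathcal E$ holds and this list occurs, is therefore dominated by Lebesgue measure on the cube.

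Summing over lists and using the claim proves (ii) with $K=1_{\mathcal E}N\log(4b^3|\mathcal A|)$. Finally, $EK\le Cb^{60}m^2$, which is (iii). ∎

### C.2 Proof of Lemma 3

For $f\in[-F,F]^n$, put $g(f)=(g_i(f_i))_i$ and
$$\chi(f)=\frac{\langle\xi,g(f)\rangle^2}{4\varsigma^2|g(f)|^2},$$
with $0/0=0$. Sub-Gaussianity gives $Ee^{\chi(f)}\le\sqrt2$ and $E|\xi_i|\le\varsigma$. By Markov's inequality, with probability at least $1-2/n$,
$$\int e^\chi\,d\Pi\le2n,\qquad\sum_i|\xi_i|\le\varsigma n^2.$$

Fix such a $\xi$ and any $Q$. Lemma 2(ii) gives $E\exp\{1_{\mathcal E}(\chi(\tilde f)-K)\}\le1+2n$. By Jensen's inequality, $E[1_{\mathcal E}\chi(\tilde f)]\le EK+\log(1+2n)$. The Cauchy–Schwarz inequality then yields
$$|E[1_{\mathcal E}\langle\xi,g(\tilde f)\rangle]|\le2\varsigma\{EK+\log(1+2n)\}^{1/2}\{E|g(\tilde f)|^2\}^{1/2}.$$
By Lemma 2(i), the left side differs from the quantity in the lemma by at most $C\varsigma$. Also $E|g(\tilde f)|^2\le C+\sum_iE_Qg_i(f_\theta(x_i))^2$. Lemma 2(iii) finishes the proof. ∎

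### C.3 Proof of Lemma 5

We first allow zero variances.

*Digits.* The first binary digit of $u\in[0,1)$ equals
$$(n^2(u-\tfrac12))_+-(n^2(u-\tfrac12)-1)_+$$
unless $u\in[\frac12,\frac12+n^{-2})$. Replace $u$ by $2u$ minus this digit, and repeat. The doubling map preserves Lebesgue measure. We thus obtain $C\log n$ exact digits of every coordinate on a set $\Omega_n$ of the required volume, with depth and width $O(\log n)$.

*Tables.* Consider a table of bits with $2^k$ rows and $2^k$ columns, where $2C_2N\le4^k\le8C_2N$. We split addresses into rows and columns, as in Lupanov (1958). One ReLU unit computes a conjunction of $k$ literals. Hence $O(k2^k)$ nonzero weights give the indicators $a_u$ of the addressed row and $a'_v$ of the addressed column.

For each column $v$, take $C\log n$ independent units of the form $(\sum_u\theta_{uv}a_u)_+$. Here $\theta_{uv}\sim N(0,1)$ if the bit at $(u,v)$ is one, and $\theta_{uv}=0$ otherwise. All these weights have mean zero. Let $S_v$ be the sum of these units.

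If the addressed row has a zero in column $v$, then $S_v=0$. If it has a one, then $S_v\ge1$, simultaneously for all addresses, except with probability $4^k(0.85)^{C\log n}\le n^{-3}$. On this event the addressed bit equals
$$1-\sum_v(a'_v-S_v)_+.$$
The table has constant depth and $O(\sqrt N\log n)$ units and weights with nonzero mean.

*Dictionary.* Encode each cube by a key of $O(\log n)$ bits. Under a random linear map over $\mathbb F_2$ to $2k$ bits, two distinct keys collide with probability $4^{-k}$ (Carter and Wegman, 1979). A given cube of $g$ therefore collides with another with probability at most $1/2$. So there are $O(\log n)$ linear maps such that every cube of $g$ is collision-free under at least one.

Assign each cube to one such map. At its address, store a flag, its key and its polynomial coefficients to $O(\log n)$ bits. Use one table for each map and bit position.

For each level, query separate copies of these tables with the key of the cube containing $x$, and compare the stored key with the query. Evaluate the retrieved polynomials, add them and clip, with absolute error at most $n^{-2}$.

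Parity, comparison, addition and multiplication on $O(\log n)$ bits have Boolean circuits of polylogarithmic size and depth polynomial in $\log\log n$. ReLU units implement Boolean gates exactly and pass nonnegative values through unused layers. The last layer converts the binary result to a real number. By (3), the construction fits within depth $L$ and the bound $B$. Its width and its number of weights with nonzero mean are $\preceq\sqrt N$.

Finally, replace each zero standard deviation by $e^{-b}$. By Lemma 1, the expected error remains $O(n^{-2})$. By (2), a weight with mean zero costs nothing, and every other weight costs $O(b)$. ∎

### C.4 Proof of Theorems 1 and 2

For Theorem 1, condition on the sample. Apply Lemma 3 to independent uniform signs, with $g_i=\mathcal L(\cdot,y_i)$. The expected losses of $\{Q:m(Q)\le k\}$ then have Rademacher complexity at most $C\Lambda^{30}k/\sqrt n+2/n$.

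Symmetrization and the bounded differences inequality bound the gap on this class by $C\Lambda^{30}k/\sqrt n$, with probability at least $1-n^{-2}$. Take a union bound over the integers $k\le n$, and use $m\le1+3R$. For $m(Q)>n$ the assertion is trivial.

For Theorem 2(a), with probability tending to one the design points lie in $\Omega_n$ and in distinct dyadic cubes of level $\lceil3\log_2n\rceil$. Every labeling is then interpolated by a member of $\mathcal P_n$, and Lemma 5 applies.

For part (b), every $Q$ has population squared error at least one. Apply Theorem 1 with $\mathcal L(u,y)=(u-y)^2/(F+1)^2$. ∎

### C.5 Proof of Theorem 3

Put $S(Q)=\sum_i\xi_i(E_Qf_\theta-f_0)(X_i)$. Then
$$\tilde J_\beta(Q):=J_\beta(Q)-\tfrac12|\xi|^2=\tfrac12n\rho(Q)-S(Q)+\beta R(Q).$$
The following hold together with probability tending to one, uniformly over $\mathscr F$.

- The design has the properties used in C.4, and $|\xi|^2\le4n$.
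- By Markov's inequality, $\|f_N-f_0\|_n^2\le(\log n)^2N^{-2s/d}$ for all powers of two $N\le n$.
- By Lemma 3 and the Cauchy–Schwarz inequality, with $\ell=C\Lambda^{30}$,
$$|S(Q)|\le\ell\,(m(Q)\wedge\beta_*)\{1+n\rho(Q)\}^{1/2}\quad\text{for all }Q. \tag{13}$$

Let $N$ be the largest power of two not exceeding $n\wedge\{W^2(\log n)^{-2C_3}\}$. Then $N\approx\beta_*^2$. For large $C_1$, the assumption $\beta_*\ge\ell_nW_*$ gives $n\|f_N-f_0\|_n^2=o(N)$.

Add constants to the approximant on the small cubes containing $X_1,\dots,X_N$. This gives $g\in\mathcal P_N$ with $g(X_i)=\mathrm{clip}(y_i)$ for $i\le N$ and $g(X_i)=f_N(X_i)$ for $i>N$. Since clip is a projection,
$$(y_i-\mathrm{clip}\,y_i)^2-\xi_i^2\le-\{\mathrm{clip}\,y_i-f_0(X_i)\}^2.$$
The squares on the right are independent and bounded, with means at least $F^2P(\xi_1\ge F)$. Their sum over $i\le N$ exceeds $cN$ with probability tending to one.

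Given the design, $\sum_{i>N}[\{y_i-g(X_i)\}^2-\xi_i^2]$ has mean and variance $o(N)$. Lemma 5 realizes $g$ with $\beta R(Q)=o(N)$ for all $\beta\le\beta_*/\ell_n$. Hence every minimizer has $\tilde J_\beta(\hat Q_\beta)\le-cN$, which implies
$$S(\hat Q_\beta)\ge cN+\tfrac12n\rho(\hat Q_\beta).$$
Together with (13), the first term gives $n\rho(\hat Q_\beta)\succeq\beta_*^2$, and the second gives $n\rho(\hat Q_\beta)\preceq\beta_*^2$.

If $W\ge\ell_n\sqrt n$, then $N\ge n/2$. The last assertion follows from $S(Q)\le2n\|E_Qf_\theta-f_0\|_n$. ∎

### C.6 Proof of Theorem 4

**(a)** Work on the event listed in C.5. By (13),
$$|S(Q)|\le\tfrac14\{1+n\rho(Q)\}+\ell^2\beta_*\{1+3R(Q)\}.$$
For large $C_1$ we have $\beta\ge6\ell^2\beta_*$. Every $Q$ therefore satisfies
$$\tfrac14n\rho(Q)-\tfrac12\beta\le\tilde J_\beta(Q)\le\tfrac34n\rho(Q)+\tfrac32\beta R(Q)+\tfrac12\beta.$$
This proves the oracle inequality.

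Let $N$ be the largest power of two not exceeding $(n/\beta)^{2d/(4s+d)}$. Then $N\le W_*^2$, so Lemma 5 applies to $f_N$. The infimum is thus $\preceq N^{-2s/d}+\beta\sqrt N/n\le Cr_n(\beta)$.

**(b)** Put $N_0=(n/\beta_0)^{2d/(4s+d)}$, so that $1\le N_0\le W_*^2\le\beta_0^2$. Choose $N=2^{kd}$ within a constant factor of $N_0(\log n)^{C_4}$, with $C_4$ large. Put $\delta=cN^{-s/d}$. Then $\delta^2\approx r_n(\beta_0)$, $n\delta^2\to\infty$, and
$$n\delta^2\le C\beta_0\sqrt{N_0}\,(\log n)^{-2sC_4/d}. \tag{14}$$

Fix a smooth function $0\le\varphi\le1$, compactly supported in $(0,1)^d$, that equals one on a set of volume at least $1-1/(4c_X)$. For signs $\epsilon_j$, define
$$f_\epsilon(x)=\delta\sum_{j\in\{0,\dots,2^k-1\}^d}\epsilon_j\varphi(2^kx-j).$$
Its modulus of smoothness is at most $C\delta\min\{1,(2^kt)^{\lfloor s\rfloor+1}\}$. Thus $f_\epsilon\in\mathscr F$ when $c$ is small.

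Draw the signs uniformly and take $f_0=f_\epsilon$. With probability tending to one, $\delta^2/2\le\|f_\epsilon\|_n^2\le\delta^2$ for all signs, and every cube of level $k$ contains at most $2c_Xn/N$ design points. The latter follows from Bernstein's inequality, since $n/N$ grows polynomially. Given such a design, the vector $(f_\epsilon(X_i))_i$ satisfies the sub-Gaussian condition of Lemma 3 with $\varsigma^2=2c_Xn\delta^2/N$.

Suppose that $\rho(Q)\le\delta^2/8$. Then
$$\sum_if_\epsilon(X_i)E_Qf_\theta(X_i)\ge n\delta^2/4,\qquad E_Q\|f_\theta\|_n^2\le3\delta^2.$$
Lemma 3 with $g_i(u)=u$ shows that, with probability tending to one, all such $Q$ satisfy
$$m(Q)\ge c\sqrt N/\ell\ge\sqrt{N_0}\log n. \tag{15}$$
In particular, $R(Q)\ge m(Q)/6$.

Suppose that such a $Q$ is a minimizer for some $\beta\ge\beta_0$. Compare it with the law whose means are all zero and whose standard deviations are all $e^{-b}$. That law has $R=0$, $m=1$ and risk at most $2\delta^2$. Applying (13) to both laws gives
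$$\beta_0m(Q)/6\le2n\delta^2+C\ell\,m(Q)\sqrt{n\delta^2}.$$
For large $C_4$, (14), (15) and $N_0\le\beta_0^2$ make the right side $o(\beta_0m(Q))$, a contradiction.

Thus all these minimizers have risk above $\delta^2/8$, with probability tending to one over the signs and the data. By Fubini's theorem, the same holds for some deterministic sequence of signs.

**(c)** Take $f_0$ from (b) with $\beta_0=\beta_*/\ell_n$. This covers $\beta\ge\beta_0$. For $\beta\le\beta_0$, Theorem 3 gives risk $\succeq\beta_*^2/n$, and $\beta_*^2/n\ge r_n(\beta_*)$ because $\beta_*\ge W_*$. ∎
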